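\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, algorithm, algpseudocode, hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\tE}[1]{\ensuremath{\mathrm{tEFX}_{#1}}}

\title{On the Fraction of a Chore That Must Be Transferred}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study fairness notions for indivisible chores that lie between envy-freeness up to any chore (EFX) and envy-freeness up to transferring any chore (tEFX). An allocation is $\tE{\gamma}$ if each agent's envy vanishes once any one of her chores is removed and a $\gamma$ fraction of its cost is added to the envied bundle. Thus $\gamma=0$ is EFX and $\gamma=1$ is tEFX. We ask for the least $\gamma$ that can be guaranteed. For every $n\ge 4$ and every $\gamma<1$, we give an instance with $n$ additive agents of two types and no $\tE{\gamma}$ allocation. Conversely, a tEFX allocation exists for four agents if two of them have the same additive cost function and a third has any additive cost function. The fourth only needs a monotone cost function, and no bound on cost ratios is assumed. Hence for four additive agents of whom two are identical, a class in which EFX is known to fail, the answer is exactly $\gamma=1$. Our partition is formed without consulting the last agent. Under that requirement, the answer is exactly $\gamma=1$ already for three agents, two of them additive.
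\end{abstract}

\section{Introduction}

Discrete fair division asks how a set $M$ of $m$ indivisible items should be shared among $n$ agents. When the items are \emph{chores}, agent $i$ has a cost function $c_i:2^M\to\mathbb{R}_{\ge0}$ and wants a bundle of low cost. A single chore can make envy unavoidable, so the aim is to keep envy small compared with individual chores. Envy-freeness up to one chore can always be achieved \cite{BSV}, but it may excuse an agent's envy by her \emph{largest} chore. This paper concerns notions that measure envy against her \emph{smallest} one.

\paragraph{Envy-freeness up to \textit{any} chore (EFX)} This notion originates with Caragiannis et al.\ \cite{CKMPSW} for goods. An allocation $X$ of chores is EFX if $c_i(X_i\setminus b)\le c_i(X_j)$ for all $i,j$ and all $b\in X_i$. For additive costs, the known cases of existence include the following:
\begin{itemize}
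\item All agents \cite{LLW}, or all but one \cite{KMS}, order the chores in the same way.
\item There are at most $2n$ chores \cite{KMS}.
\item There are three agents, and either $m\le 8$ \cite{Zhang78} or the cost matrix has rank at most two \cite{ZhangRank}.
\end{itemize}
He and Tao \cite{HT} recently showed that EFX allocations need not exist for any $n\ge4$, even with only two distinct additive cost functions. In their four-agent instance there are two agents of each type. Multiplicative approximations are always available: Garg and Murhekar \cite{GM} achieve factor $2$, while Qin et al.\ \cite{QFLLC} rule out factors below $11/10$.

\paragraph{Envy-freeness up to \textit{transferring} any chore (tEFX)} Yin and Mehta \cite{YM} proposed the weaker requirement $c_i(X_i\setminus b)\le c_i(X_j\cup b)$ for all $b\in X_i$. They proved existence for three agents when two are additive and \emph{$2$-ratio-bounded}, meaning that no chore costs more than twice another. Afshinmehr et al.\ \cite{AADM} showed that one such agent is enough, and extended this to groups of agents with identical costs. Without a ratio bound, Akrami et al.\ \cite{ACGMM} obtained an allocation for three additive agents in which each agent is either proportional or free of tEFX violations.

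\paragraph{Transferring part of a chore} For additive costs, EFX bounds an agent's envy by the cost of her cheapest chore, and tEFX bounds it by twice that cost. The two notions are the ends of a scale. We call an allocation $\tE{\gamma}$ if
\[
c_i(X_i\setminus b)\le c_i(X_j)+\gamma\, c_i(b)\qquad\text{for all $i,j$ and all $b\in X_i$.}
\]
Since $\gamma=0$ can fail, it is natural to ask:
\begin{center}
\textit{How much of the removed chore has to be transferred?}
\end{center}
We are not aware of earlier work on intermediate values of $\gamma$. One might expect a small fraction to suffice. For instance, the four-agent instance of \cite{HT} has a $\tE{1/7}$ allocation (see Section~\ref{sec:lower}).

\subsection{Our Contributions}

We show that the whole chore may have to be transferred, and that this suffices for four agents when two are identical.

\paragraph{No proper fraction suffices} Let $\gamma<1$, and split $n\ge4$ agents in any way into two groups of size at least two. We give one additive cost function per group, on $3n-2$ chores, for which no $\tE{\gamma}$ allocation exists (Corollary~\ref{cor:lower}). This strengthens the non-existence theorem of \cite{HT} from EFX to every notion on the scale short of tEFX.

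\paragraph{The whole chore suffices for four agents, two of them identical} A tEFX allocation exists if two agents share an additive cost function, a third has any additive cost function, and the fourth has any monotone one (Corollary~\ref{cor:upper}). Consequently, for four additive agents, the least guaranteed $\gamma$ is $0$ if three of them are identical (by \cite{KMS}), and it is exactly $1$ if two are only known to be identical. The value is also exactly $1$ for two pairs of identical agents. To our knowledge, these are the first classes of additive instances shown always to admit tEFX but not always EFX.

\paragraph{The same threshold with a secretive agent} Our partition does not depend on the last agent's costs. She takes any bundle, and the others can be matched to the remaining ones. In the terminology of Arunachaleswaran, Barman and Rathi \cite{ABR}, she is \emph{secretive}. The four-agent proof uses the analogous statement for three agents, which we prove along the way and which drops the ratio bound from the tEFX theorem of \cite{YM}. Here too $\gamma=1$ is optimal. Two additive agents can always prepare three bundles for a secretive third agent when $\gamma=1$, and cannot always do so for any $\gamma<1$. In particular, this approach to three agents, which is described in \cite{ACGMM}, cannot yield EFX.

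\medskip
For $n\ge5$, and for four pairwise distinct agents, we prove no upper bound on $\gamma$.

\section{Preliminaries}

A cost function $c$ satisfies $c(\emptyset)=0$ and is monotone. It is \emph{additive} if $c(S)=\sum_{b\in S}c(b)$. We write $b$ for $\{b\}$. A \emph{partition} of a set is a tuple of disjoint, possibly empty \emph{bundles} whose union is that set. An allocation gives one bundle of a partition of $M$ to each agent. For additive $c$, let
\[
\tau_c(X)=\max_{b\in X}c(X\setminus b),\qquad \tau_c(\emptyset)=0 .
\]
The function $\tau_c$ is monotone, and the maximum is attained at a cheapest chore of $X$.

\begin{definition}
Let $c$ be additive. A bundle $X$ of a partition is \emph{$\gamma$-feasible for $c$} if $c(X\setminus b)\le c(Y)+\gamma\,c(b)$ for every $b\in X$ and every bundle $Y$ of the partition. When $\gamma=1$ we say that $X$ is \emph{$c$-feasible}.
\end{definition}

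An allocation among additive agents is $\tE{\gamma}$ exactly when every agent's bundle is $\gamma$-feasible for her. We will use the following immediate facts without further comment.

\begin{observation}
A $c$-cheapest bundle is $c$-feasible. A bundle $X$ is $c$-feasible if $\tau_c(X)$ is at most the cost of every other bundle. Whether $X$ is $c$-feasible depends on the partition only through the least cost of a bundle, and feasibility is preserved if that least cost does not decrease.
\end{observation}

\begin{definition}
Let $u,v$ be additive and $n\ge3$. A partition into $n$ bundles is \emph{$(u,v)$-secretive} if at least two bundles are $u$-feasible, at least $n-1$ are $v$-feasible, and every bundle is $u$-feasible or $v$-feasible.
\end{definition}

For $n=3$ this definition is symmetric in $u$ and $v$. The next lemma explains the name.

\begin{lemma}\label{lem:assign}
Suppose one agent has cost function $u$ and $n-2$ agents have cost function $v$. After any one bundle is removed from a $(u,v)$-secretive partition, the other bundles can be assigned to these agents so that each receives a bundle feasible for her in the original partition.
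\end{lemma}

\begin{proof}
There is a $u$-feasible bundle $Z$ such that all other bundles are $v$-feasible. Indeed, take the bundle that is not $v$-feasible if there is one, and any $u$-feasible bundle otherwise. Let $A\ne Z$ be another $u$-feasible bundle. The agent with cost $u$ takes $Z$, or takes $A$ if $Z$ was removed. The $n-2$ bundles left are $v$-feasible.
\end{proof}

\paragraph{Positive costs:} As in \cite{YM}, a perturbation disposes of chores of cost zero.

\begin{lemma}\label{lem:positive}
For every additive $c$ there is an additive $c'$, positive on every chore, such that every $c'$-feasible bundle is $c$-feasible.
\end{lemma}

\begin{proof}
Put $c'(S)=c(S)+\varepsilon|S|$, where $\varepsilon>0$ and $m\varepsilon$ is smaller than every positive difference $c(S)-c(T)$. Then $c(X\setminus b)>c(Y\cup b)$ implies $c'(X\setminus b)>c'(Y\cup b)$.
\end{proof}

\section{Technical Overview}

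The lower bound follows the gap-filling idea of He and Tao \cite{HT}. In their instance, $n-1$ bundles each contain a common large chore, and the last bundle must be filled with small chores on which the two types disagree. That leaves an escape: two large chores can be put together, and then only a moderate transfer is needed. We add an $n$-th large chore, slightly cheaper than the others, and make all large chores dwarf the small ones. Putting two large chores together now requires almost a full transfer. We choose the depth of the remaining gap so that leaving it unfilled also requires almost a full transfer.

For the upper bound, let $v$ be the shared cost function and $u$ the other additive one. Call a set \emph{heavy} if its $v$-cost is at least the average $v(M)/n$. The proof has three ingredients.
\begin{enumerate}
\item \emph{An extremal core.} We choose a heavy set $K$ minimizing $\tau_u$. Any set with smaller $\tau_u$ is then not heavy, so balancing chores under $u$ also controls their cost under $v$.
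\item \emph{A sweep.} We start with all chores in one bundle and move those outside $K$, in decreasing order of $u$-cost, into $n-1$ bundles that are kept $v$-feasible. Rebalancing can be arranged so that one chosen bundle receives nothing. The lowest $u$-cost among these bundles therefore rises by at most one chore per step. If it overtakes the cost of the shrinking bundle, it does so by less than two chores, and the partition is secretive.
\item \emph{Exchanging roles.} If the sweep ends without success, it leaves a heavy bundle that can be set aside. We repair the other bundles with the roles of $u$ and $v$ exchanged. The choice of $K$ ensures that the repair does not disturb the bundle set aside.
\end{enumerate}
Some of the tools are standard. Inserting chores in decreasing order is the device used for identically ordered costs in \cite{LLW,KMS}, and rebalancing for a single cost function goes back to Plaut and Roughgarden \cite{PR}. Keeping several bundles feasible for one agent while another agent drives the moves is the method of Akrami et al.\ \cite{AACGMM}, brought to chores in \cite{YM}.

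\section{Non-existence for Every Proper Fraction}\label{sec:lower}

Fix $n\ge3$ and $0\le\gamma<1$, and put
\[
\eta=1-\gamma,\qquad \delta=1-\frac{\eta}{2},\qquad \varepsilon=\frac{\eta}{4n},\qquad T=1+\frac{2n}{\eta}.
\]
There are $n$ \emph{large} chores $a_0,\dots,a_{n-1}$ and two sets $E,F$ of $n-1$ \emph{small} chores each. Their costs are as follows.
\begin{center}
\begin{tabular}{c|cccc}
 & $a_0$ & $a_1,\dots,a_{n-1}$ & each chore of $E$ & each chore of $F$\\ \hline
$u$ & $T-\delta$ & $T$ & $\varepsilon$ & $1$\\
$v$ & $T-\delta$ & $T$ & $1$ & $\varepsilon$
\end{tabular}
\end{center}
The instance is unchanged if we exchange $u$ with $v$ and $E$ with $F$.

\begin{theorem}\label{thm:lower}
No partition of these $3n-2$ chores into $n$ bundles has both of the following properties:
\begin{enumerate}
\item[(i)] every bundle is $\gamma$-feasible for $u$ or for $v$;
\item[(ii)] at least two bundles are $\gamma$-feasible for $u$, and at least two are $\gamma$-feasible for $v$.
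\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that such a partition exists.

\emph{Every bundle contains exactly one large chore.} Otherwise some bundle $X$ contains two, and some bundle $Y$ contains none. Let $b$ be a cheapest large chore of $X$. For each $c\in\{u,v\}$ we have $c(X\setminus b)\ge c(b)$, and
\[
c(Y)\le(n-1)(1+\varepsilon)<2n<\eta(T-\delta)\le\eta\,c(b).
\]
Hence $c(X\setminus b)>c(Y)+\gamma\,c(b)$ for both functions, contradicting (i). Let $Z$ be the bundle containing $a_0$, and call the other $n-1$ bundles \emph{ordinary}.

\emph{The bundle $Z$ meets both $E$ and $F$.} By symmetry, it is enough to rule out $Z\cap F=\emptyset$. In that case $u(Z)\le T-\delta+(n-1)\varepsilon$. If an ordinary bundle $X$ contains a small chore $b$, then, since $\delta-\gamma=\eta/2>(n-1)\varepsilon$,
\[
u(X\setminus b)\ge T>u(Z)+\gamma\ge u(Z)+\gamma\,u(b),
\]
so $X$ is not $\gamma$-feasible for $u$. By (ii), some ordinary bundle is $\gamma$-feasible for $u$. That bundle has no small chore, so it costs exactly $T$ under both functions.

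Now suppose an ordinary bundle $X$ has two or more small chores. For $c\in\{u,v\}$, let $b$ be the $c$-cheapest of them. Then $c(X\setminus b)\ge T+c(b)>T+\gamma\,c(b)$, contradicting (i). So one ordinary bundle has no small chore and each of the others has at most one, for a total of at most $n-2$. But the ordinary bundles contain all $n-1$ chores of $F$, a contradiction.

\emph{The bundle $Z$ violates (i).} At most $n-2$ chores of $F$ lie outside $Z$, so some ordinary bundle $Y$ avoids $F$. At most $n-2$ chores of $E$ lie outside $Z$, so $u(Y)\le T+(n-2)\varepsilon$. For $b\in Z\cap E$,
\[
u(Z\setminus b)\ge T-\delta+1=T+\frac{\eta}{2}>T+(n-1)\varepsilon\ge u(Y)+\gamma\,u(b).
\]
Thus $Z$ is not $\gamma$-feasible for $u$. By symmetry, it is not $\gamma$-feasible for $v$ either.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $0\le\gamma<1$, and let $u,v$ be as above.
\begin{enumerate}
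\item[(a)] If $k$ agents have cost function $u$ and $n-k$ have cost function $v$, where $2\le k\le n-2$, then no $\tE{\gamma}$ allocation exists.
\item[(b)] Let $n\ge3$, and let $n-1$ agents have cost function $u$ or $v$, with both occurring. There is no partition into $n$ bundles such that, whichever bundle a secretive agent takes, these agents can be assigned $\gamma$-feasible bundles among the rest.
\end{enumerate}
\end{corollary}

\begin{proof}
An allocation as in (a) satisfies (i) and (ii). Consider a partition as in (b). Every bundle is assigned to one of the $n-1$ agents after some choice of the secretive agent, which gives (i). Each of these agents needs two $\gamma$-feasible bundles, because any one bundle may be taken away. This gives (ii).
\end{proof}

\begin{remark}
The four-agent instance of \cite{HT} does not have this property. It has three chores with costs $(u,v)=(20,20)$, five with costs $(1,7)$, and five with costs $(7,1)$. Give one agent of type $u$ all five $(1,7)$-chores and two $(7,1)$-chores. Give every other agent one $(20,20)$-chore and one $(7,1)$-chore. Only the second agent of type $u$ is envious. Her envy is $27-19=8$ and her cheapest chore costs $7$, so the allocation is $\tE{1/7}$.
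\end{remark}

\section{tEFX Existence for Four Agents, Two of Them Identical}

This section proves the following theorem.

\begin{theorem}\label{thm:upper}
Let $n\in\{3,4\}$, and let $u,v$ be additive cost functions on $M$. Then $M$ has a $(u,v)$-secretive partition into $n$ bundles.
\end{theorem}

\begin{corollary}\label{cor:upper}
A tEFX allocation exists for four agents if two have the same additive cost function, a third has an additive cost function, and the fourth has a monotone one. It also exists for three agents with monotone cost functions if two of these functions are additive.
\end{corollary}

\begin{proof}
The unrestricted agent takes her cheapest bundle of the partition in Theorem~\ref{thm:upper}. By monotonicity, her tEFX conditions hold. Lemma~\ref{lem:assign} assigns the other bundles.
\end{proof}

By Lemma~\ref{lem:positive}, we assume for the rest of the section that all cost functions are additive and positive on every chore.

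\subsection{Insertion and Sweeping}

For $\kappa\ge0$, call a partition \emph{$(c,\kappa)$-stable} if every bundle $X$ is $c$-feasible and satisfies $\tau_c(X)\le\kappa$. The first lemma restores stability after an insertion without sending anything further to the bundle that received the new chore.

\begin{lemma}\label{lem:insert}
Let $(X_1,\dots,X_r)$ be a $(c,\kappa)$-stable partition of $S$, and let $b\notin S$ satisfy $c(S\cup b)\le r\kappa$. For every $j$, there is a $(c,\kappa)$-stable partition of $S\cup b$ into $r$ bundles whose $j$-th bundle is contained in $X_j\cup b$.
\end{lemma}

\begin{proof}
Add $b$ to the $j$-th bundle, and let $X$ denote that bundle as it changes. Let $t$ denote the current least cost of a bundle. By averaging, $t\le\kappa$ at all times. Call a nonempty bundle $W$, with cheapest chore $d$, \emph{unstable} if
\begin{equation}\label{eq:unstable}
c(W\setminus d)>\kappa\qquad\text{or}\qquad c(W\setminus d)>t+c(d).
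\end{equation}
The partition is stable exactly when no bundle is unstable. While some bundle is unstable, move the cheapest chore of an unstable bundle to a cheapest bundle. Choose $X$ as the donor only when it is the only unstable bundle.

Either inequality in \eqref{eq:unstable} gives $c(W\setminus d)>t$. So after a move, the donor and the recipient both have cost strictly between the old values of $t$ and $c(W)$. The sum of the squared bundle costs strictly decreases, so the procedure terminates. Also $t$ never decreases, so a bundle can become unstable only by receiving a chore.

It remains to show that $X$ is never a recipient. We maintain the following invariant:
\begin{center}
$c(X)>\kappa$, or every unstable bundle other than $X$ costs less than $X$.
\end{center}
Initially no other bundle is unstable, so the invariant holds.

Suppose $X$ donates $d$. Afterwards, the only other bundle that can be unstable is the recipient, whose cost is $t+c(d)$. So \eqref{eq:unstable} gives the invariant.

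Suppose $W\ne X$ donates. By the invariant, $c(X)>\kappa\ge t$ or $c(X)>c(W)>t$, so $X$ is not the recipient. Both changed bundles cost less than $W$ did, so the invariant persists.
\end{proof}

Starting from empty bundles, the lemma shows that every $S$ with $c(S)\le r\kappa$ has a $(c,\kappa)$-stable partition into $r$ bundles. Algorithm~\ref{alg:sweep} lets a second cost function $p$ direct the insertions.

\begin{algorithm}[t]
\caption{$\textsc{Sweep}(R,Z_0,r;\,p,c,\kappa)$}\label{alg:sweep}
\begin{algorithmic}[1]
\Require A nonempty set $R$ of chores, a core $Z_0\subseteq R$, an integer $r\ge2$, cost functions $p,c$, and a number $\kappa$ with $c(R\setminus Z_0)\le r\kappa$.
\Ensure A partition $(Z,X_1,\dots,X_r)$ of $R$.
\State $Z\gets R$ and $X_1,\dots,X_r\gets\emptyset$.
\While{$p(Z)>\min_j p(X_j)$ and $Z\ne Z_0$}
\State Let $b$ be a chore of $Z\setminus Z_0$ with the largest $p$-cost, and remove it from $Z$.
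\State Let $j$ minimize $p(X_j)$.
\State Replace $(X_1,\dots,X_r)$ by the partition that Lemma~\ref{lem:insert} gives for $b$ and $j$.
\EndWhile
\State \textbf{return} $(Z,X_1,\dots,X_r)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
In the output of Algorithm~\ref{alg:sweep}, we have $Z\supseteq Z_0$, and $(X_1,\dots,X_r)$ is a $(c,\kappa)$-stable partition of $R\setminus Z$. Moreover, one of the following holds.
\begin{enumerate}
\item[(a)] In the output partition, $Z$ is $p$-cheapest and some $X_j$ is $p$-feasible.
\item[(b)] $Z=Z_0$, and $p(X_j)<p(Z_0)$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds throughout the loop, by Lemma~\ref{lem:insert}. Let $\mu=\min_jp(X_j)$ at termination. If $p(Z)>\mu$, then (b) holds.

Otherwise $Z$ is $p$-cheapest. Since $p(R)>0$, the loop has run at least once. Let $b$ be the last chore moved, and let $\mu'$ be the value of $\min_jp(X_j)$ just before that iteration. The loop condition gives $\mu'<p(Z)+p(b)$, and Lemma~\ref{lem:insert} gives $\mu\le\mu'+p(b)$. Take $X_j$ with $p(X_j)=\mu$. Every $d\in X_j$ left $Z$ no later than $b$, so $p(d)\ge p(b)$. Therefore
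\[
p(X_j\setminus d)\le\mu-p(b)\le\mu'<p(Z)+p(d),
\]
and (a) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $M\ne\emptyset$. Put $\theta=v(M)/n$, and call a set \emph{heavy} if its $v$-cost is at least $\theta$. For $n=3$ we prove an additional property of the partition, which is needed for $n=4$:
\begin{equation}\label{eq:extra}
\text{every bundle $X$ is $u$-cheapest or satisfies $\tau_v(X)\le\theta$.}
\end{equation}

Among the heavy sets minimizing $\tau_u$, let $K$ be one that is minimal under inclusion, and put $\psi=\tau_u(K)$. Since $\tau_u$ is monotone, no proper subset of $K$ is heavy, so $\tau_v(K)<\theta$. The choice of $K$ also gives, for every $X\subseteq M$,
\begin{equation}\label{eq:core}
\tau_u(X)<\psi\ \Longrightarrow\ v(X)<\theta .
\end{equation}

Since $v(M\setminus K)\le(n-1)\theta$, we may run $\textsc{Sweep}(M,K,n-1;\,u,v,\theta)$. In its output, each $X_j$ is $v$-feasible among $X_1,\dots,X_{n-1}$, and $\tau_v(X_j)\le\theta\le v(Z)$. So each $X_j$ is $v$-feasible in the whole partition.

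If outcome (a) of Lemma~\ref{lem:sweep} occurs, the partition is secretive and satisfies \eqref{eq:extra}. Suppose outcome (b) occurs. Then $Z=K$, and one of the $X_j$, which we call $A$, is $u$-cheapest. If $K$ is $u$-feasible, the partition is again secretive and satisfies \eqref{eq:extra}.

From now on, assume that $K$ is not $u$-feasible. For a $u$-cheapest chore $b$ of $K$, we then have
\[
u(A\cup b)<u(K\setminus b)=\psi .
\]
Consequently
\[
\kappa:=\tfrac12\,u(K\cup A)<\psi .
\]
Both $K\setminus b$ and $A\cup b$ have $\tau_u<\psi$, so $v(K\cup A)<2\theta$ by \eqref{eq:core}. One of the other $n-2$ bundles, say $C$, must therefore have $v$-cost above $\theta$. By stability and \eqref{eq:core},
\begin{equation}\label{eq:C}
\tau_v(C)\le\theta<v(C)\qquad\text{and}\qquad u(C)\ge\psi .
\end{equation}
The bundle $C$ will not be changed again. We need one more consequence of the choice of $K$.

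\begin{lemma}\label{lem:exchange}
Both bundles of a $(u,\kappa)$-stable partition $(Y,Y')$ of $K\cup A$ have $v$-cost strictly between $v(A)$ and $\theta$.
\end{lemma}

\begin{proof}
Both have $\tau_u\le\kappa<\psi$, so both have $v$-cost below $\theta$ by \eqref{eq:core}. Since $v(K)\ge\theta$, we get $v(Y)=v(K)+v(A)-v(Y')>v(A)$. The same argument applies to $Y'$.
\end{proof}

When $n=4$, let $B$ be the bundle other than $K$, $A$ and $C$.

\subsubsection*{Case 1: $n=3$}

Let $(Y,Y')$ be a $(u,\kappa)$-stable partition of $K\cup A$ with $v(Y)\le v(Y')$, and consider $(Y,Y',C)$. Since $\kappa<\psi\le u(C)$, both $Y$ and $Y'$ are $u$-feasible. By Lemma~\ref{lem:exchange} and \eqref{eq:C}, the bundle $Y$ is $v$-cheapest and $v(Y)>v(A)$. The bundle $C$ was $v$-feasible in a partition containing $A$, so it is still $v$-feasible. Thus the partition is secretive. All three bundles have $\tau_v\le\theta$, which gives \eqref{eq:extra}. This completes the proof for $n=3$.

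\subsubsection*{Case 2: $n=4$ and $u(B)\ge\psi$}

We sweep again, with core $B$ and with the roles of $u$ and $v$ exchanged. Let $R=K\cup A\cup B$. Since $u(R\setminus B)=2\kappa$, we may run $\textsc{Sweep}(R,B,2;\,v,u,\kappa)$. Let $(Z',Y,Y')$ be its output, and consider the partition $(Z',Y,Y',C)$ of $M$.

The pair $(Y,Y')$ is $(u,\kappa)$-stable, while $Z'\supseteq B$ and $C$ both have $u$-cost at least $\psi>\kappa$. So $Y$ and $Y'$ are $u$-feasible. By \eqref{eq:core} and \eqref{eq:C}, both are $v$-cheaper than $C$, so adding $C$ does not affect the $v$-feasibility of the other bundles. It remains to show that $Z'$, $C$, and one of $Y,Y'$ are $v$-feasible.
\begin{itemize}
\item In outcome (a), $Z'$ is $v$-cheapest and one of $Y,Y'$ is $v$-feasible. We have $v(Z')\ge v(B)$, and $C$ was $v$-feasible in a partition containing $B$. So $C$ is still $v$-feasible.
\item In outcome (b), $Z'=B$, the pair $(Y,Y')$ partitions $K\cup A$, and one of these two bundles, say $Y$, is $v$-cheapest. Lemma~\ref{lem:exchange} gives $v(Y)>v(A)$. Both $B$ and $C$ were $v$-feasible in a partition containing $A$, so both are still $v$-feasible.
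\end{itemize}
In either outcome the partition is secretive.

\subsubsection*{Case 3: $n=4$ and $u(B)<\psi$}

Again let $R=K\cup A\cup B$. Now
\[
u(R)<3\psi\qquad\text{and}\qquad v(R)=4\theta-v(C)<3\theta .
\]
Apply the result for $n=3$ to $R$, with the roles of $u$ and $v$ exchanged. We obtain a secretive partition $(Y_1,Y_2,Y_3)$ of $R$. By \eqref{eq:extra}, each $Y_i$ is $v$-cheapest or satisfies $\tau_u(Y_i)\le u(R)/3<\psi$. In the first case $v(Y_i)\le v(R)/3<\theta$, and in the second case \eqref{eq:core} applies. Thus $v(Y_i)<\theta$ for all $i$.

Add $C$ as the fourth bundle. By \eqref{eq:C}, it costs more than one third of $R$ under both functions, so neither least cost changes. Two of the $Y_i$ are therefore still $u$-feasible, two are still $v$-feasible, and each is one or the other.

Finally, let $d\in C$ and $i\in\{1,2,3\}$. The two bundles other than $C$ and $Y_i$ have total $v$-cost below $2\theta$, and $v(C)\le\theta+v(d)$ by \eqref{eq:C}. Hence
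\[
v(Y_i)>2\theta-v(C)\ge\theta-v(d),
\]
and so $v(C\setminus d)\le\theta<v(Y_i)+v(d)$. Thus $C$ is a third $v$-feasible bundle, and the partition is secretive. This proves Theorem~\ref{thm:upper}. \qed

\subsection{Time Complexity of the Algorithm}

For integer costs, the proof gives a pseudo-polynomial algorithm. Lemma~\ref{lem:positive} can be implemented by $c'(S)=(m+1)c(S)+|S|$. To find $K$, try each chore $b$ as its $u$-cheapest element. The rest of $K$ is a set of least $u$-cost that has $v$-cost at least $\theta-v(b)$ and uses only other chores of $u$-cost at least $u(b)$. The knapsack dynamic program finds such a set. We keep the best candidate and delete chores from it as long as it stays heavy.

The proof chooses such a set at most twice, and it applies Lemma~\ref{lem:insert} $O(m)$ times. Every move in that lemma decreases a nonnegative integer bounded by $c(M)^2$. So the partition is found in time polynomial in $m$, $u(M)$ and $v(M)$. The unrestricted agent is asked only to name her cheapest bundle.

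\section{Conclusion and Future Work}

We asked what fraction $\gamma$ of a chore must be transferred to guarantee a fair allocation, and obtained the following answers.
\begin{enumerate}
\item For every $n\ge4$, no $\gamma<1$ suffices, even with two types of additive agents.
\item For four additive agents of whom two are identical, $\gamma=1$ suffices and is optimal. Existence persists if one of the other two agents has only a monotone cost function.
\item For two additive agents and one secretive agent, $\gamma=1$ again suffices and is optimal.
\end{enumerate}

The main remaining question is whether $\gamma=1$, or any constant, suffices for all additive instances. Two types of agents with $n\ge5$ would be a natural next case. Our first sweep works for every $n$, but the repair does not. Case~2 has only one bundle that absorbs chores, and the averaging in Case~3 allows only one bundle to be set aside. It would also be interesting to replace the knapsack computation and the local search by a polynomial-time procedure.

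\end{document}
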